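# Infinitesimal characterizations of pseudoconvex functions and applications to global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous function with convex domain in a $\partial$-reliable Banach space. We prove that $f$ is quasiconvex, and minimal at its critical points, under two local conditions. The first concerns the critical points. The second allows the normalized subgradients to violate quasimonotonicity by $o(r^2)$ on balls of radius $r$, with no uniformity in the center. If $f$ is radially continuous and $\partial f$ is contained in the dag subdifferential, these conditions characterize pseudoconvexity. For such functions we also localize a test for global maxima on convex sets.

**Résumé.** Nous caractérisons par deux conditions locales la pseudoconvexité des fonctions s.c.i., radialement continues et de domaine convexe, pour un sous-différentiel fiable contenu dans celui de Penot. Nous en déduisons un critère de maximum global.

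## 1. Introduction

Hassouni and Jaddar [10, Theorems 3.1 and 3.2], following [1, 7, 16], gave two characterizations of pseudoconvexity for lower semicontinuous (l.s.c.), radially continuous functions and an abstract subdifferential. One requires that $f$ be quasiconvex and minimal at its critical points, the other that $\partial f$ be pseudomonotone. Both compare points that are arbitrarily far apart, and neither tolerates an error. We show that, in the same setting, an infinitesimal condition at each point and a local condition on critical points suffice.

The classical model is the criterion of Crouzeix and Ferland [6] for $C^2$ functions on $\mathbb R^n$. It has been extended by means of second order Dini derivatives [9], viscosity solutions for upper semicontinuous functions on $\mathbb R^n$ [3], and second order subdifferentials of $C^{1,1}$ functions [12]. The passage from local to global pseudomonotonicity is treated in [13] for lower semicontinuous operators with convex domain. Here the space may be infinite dimensional, and $\partial f$ need not be nonempty, bounded or semicontinuous. To our knowledge, no infinitesimal criterion was available in this generality.

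Section 2 collects the tools and section 3 contains the main result, Theorem 3.1. Section 4 deals with maxima. Section 5 gives an application, and examples showing the role of the hypotheses.

## 2. Preliminary notions and results

Throughout, $X$ is a real Banach space, $\mathbb B$ its closed unit ball, and $B_r(x)$ the open ball of center $x$ and radius $r$. We use the framework of [10].

**Definition 2.1.** A *subdifferential* assigns a set $\partial f(x)\subset X^*$ to each l.s.c. $f:X\to\mathbb R\cup\{+\infty\}$ and each $x\in X$, subject to four rules.

- **(P1)** For convex $f$ it is the subdifferential of convex analysis.
- **(P2)** $0\in\partial f(x)$ at every local minimum $x\in\operatorname{dom}f$.
- **(P3)** $\partial f(x)=\partial g(x)$ if $f$ and $g$ differ by a constant near $x$.
- **(P4)** $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$.

**Definition 2.2.** [14] The space $X$ is *$\partial$-reliable* if the following holds. Whenever $f$ is l.s.c., $g$ is convex and Lipschitz, $x\in\operatorname{dom}f$ minimizes $f+g$, and $\varepsilon>0$, there are $u,v\in B_\varepsilon(x)$, $u^*\in\partial f(u)$ and $v^*\in\partial g(v)$ with $|f(u)-f(x)|<\varepsilon$ and $\|u^*+v^*\|<\varepsilon$.

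Every Banach space is reliable for the Clarke–Rockafellar subdifferential, and every Asplund space for the Fréchet subdifferential.

From now on $X$ is $\partial$-reliable, $\Omega\subset X$ is open and convex, and $f:\Omega\to\mathbb R\cup\{+\infty\}$ is l.s.c. For a closed set $T$ of $X$ contained in $\Omega$, let $f_T$ equal $f$ on $T$ and $+\infty$ elsewhere. By (P3) we may define $\partial f=\partial f_T$ on the interior of $T$.

A point $x$ is *critical* if $0\in\partial f(x)$. We call $f$ *radially continuous* if its restrictions to segments are continuous with values in $(-\infty,+\infty]$. The normalized subgradients form the set
$$\partial_1f(x)=\{x^*/\|x^*\| : x^*\in\partial f(x),\ x^*\ne0\}.$$

We need the following consequence of the approximate mean value theorem ([15]; see [10, Theorem 2.1 ii)]), applied to $f_T$ for a thin tube $T$ around the segment.

**Theorem 2.1.** *If $f(a)<f(b)<+\infty$, every neighborhood of $[a,b]$ contains a point $u$ such that $\langle u^*,b-u\rangle>0$ for some $u^*\in\partial f(u)$.*

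We also use the Tietze–Nakajima theorem (see [4]).

**Theorem 2.2.** *A closed, connected and locally convex subset of $\mathbb R^n$ is convex.*

Penot's dag subdifferential $\partial^\dagger f(x)$, for $x\in\operatorname{dom}f$, consists of the $x^*$ such that, for all $v\in X$,
$$\langle x^*,v\rangle\le f^\dagger(x,v):=\limsup_{t\downarrow0,\ w\to x,\ w\in\operatorname{dom}f}\frac{f(w+t(x+v-w))-f(w)}{t}.$$
It contains the Clarke–Rockafellar and Fréchet subdifferentials. The next fact is standard (compare [10, Proposition 3.2]).

**Lemma 2.1.** *Let $f$ be quasiconvex on an open convex set $V$, let $x,y\in V$, and let $x^*\in\partial^\dagger f(x)$ satisfy $\langle x^*,y-x\rangle>0$. Then $f(w)<f(y)$ for some points $w$ arbitrarily close to $x$. In particular $f(x)\le f(y)$.*

*Proof.* Since $f^\dagger(x,y-x)>0$, there are $w$ arbitrarily close to $x$ and $t\in(0,1)$ with $f(w+t(y-w))>f(w)$. Quasiconvexity forces $f(y)>f(w)$. The last claim follows by lower semicontinuity. □

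Our last tool is a variant of the multidirectional mean value inequality of Clarke and Ledyaev [5]; see [2] for abstract subdifferentials. We prove the form that we need.

**Lemma 2.2.** *Let $R>0$, and let $f$ be bounded below on $T=[a,z]+R\mathbb B\subset\Omega$. Suppose that $f(a)<\lambda\in\mathbb R$ and that $f\ge\lambda$ on $z+R\mathbb B$. Then there are $u\in T$ and $p\in\partial_1f(u)$ with $\langle p,z-a\rangle>R/4$.*

*Proof.* Put $d=z-a$, so that $\|d\|>R$, and put $\alpha=(\lambda-f(a))/4$. Fix
$$k>\frac{4\alpha}{3\|d\|}+\frac{4(\lambda-\inf_Tf)}{R},$$
and define
$$g(w)=\inf\{k\|w-a-t(d+e)\|-\alpha t : t\ge0,\ \|e\|\le R/4\}.$$
For such $e$ we have $\frac34\|d\|\le\|d+e\|\le2\|d\|$, so $g$ is finite and $k$-Lipschitz. Also $g(a)\le0$. The pairs $(t,t(d+e))$ form a convex cone. Hence $g$ is convex and
$$g(w+d+e)\le g(w)-\alpha\qquad(w\in X,\ \|e\|\le R/4).\tag{1}$$

We claim that every $w\in T$ with $f(w)+g(w)\le f(a)$ is interior to $T$. Choose $t,e$ such that $s=\|w-a-t(d+e)\|$ satisfies
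$$f(w)+ks-\alpha t<f(a)+\alpha.$$
As $\|w-a\|\le2\|d\|$, we have $t\le\frac83+\frac{4s}{3\|d\|}$. Therefore $\big(k-\frac{4\alpha}{3\|d\|}\big)s<\lambda-\inf_Tf$. This gives in turn
$$s<R/4,\qquad t<3,\qquad f(w)<\lambda,\qquad\|w-a-td\|<R.$$
We also have $\|w-a-\tau d\|\le R$ for some $\tau\in[0,1]$. If $t\ge1$, convexity of the norm gives $\|w-z\|\le R$, which contradicts $f(w)<\lambda$. So $t<1$, and the claim follows.

Let $\varepsilon=\alpha/(8\|d\|)$. Ekeland's variational principle gives $w\in T$ with $f(w)+g(w)\le f(a)$ which minimizes $f_T+g+\varepsilon\|\cdot-w\|$. By the claim and reliability, there are $u$ interior to $T$, $u^*\in\partial f(u)$, and a subgradient $v^*$ of $g+\varepsilon\|\cdot-w\|$ at some point, with $\|u^*+v^*\|<\varepsilon$.

By (P1) and (1), $\langle v^*,d+e\rangle\le-\alpha+2\varepsilon\|d\|$. Hence $\langle u^*,d+e\rangle\ge\alpha/2$ whenever $\|e\|\le R/4$, that is,
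$$\langle u^*,d\rangle\ge\frac\alpha2+\frac R4\|u^*\|.$$
Take $p=u^*/\|u^*\|$. □

## 3. Infinitesimal characterizations of pseudoconvex functions

The function $f$ is *pseudoconvex* if $f(x)\le f(y)$ whenever $\langle x^*,y-x\rangle\ge0$ for some $x^*\in\partial f(x)$. The operator $\partial f$ is *pseudomonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle>0$ for all $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$.

For $E\subset\Omega$, let $\Delta(E)$ be the supremum of $0$ and of the numbers
$$\min\{\langle p,v-u\rangle,\ \langle q,u-v\rangle\},\qquad u,v\in E,\quad p\in\partial_1f(u),\quad q\in\partial_1f(v).$$
Thus $\Delta(E)=0$ means that $\partial f$ is quasimonotone on $E$. We say that **(Q)** holds at $x$ if
$$\limsup_{r\downarrow0}\frac{\Delta(B_r(x))}{r^2}<+\infty\qquad\text{and}\qquad\liminf_{r\downarrow0}\frac{\Delta(B_r(x))}{r^2}=0.$$
This is the case when $\Delta(B_r(x))=o(r^2)$. No uniformity in $x$ is required.

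The condition on critical points is the following.

**(M)** If critical points with a common value $\lambda$ converge to $x\in\Omega$, then $f\ge\lambda$ near $x$.

Taking constant sequences, (M) implies that critical points are local minima. The converse holds if $f$ is continuous and its critical set is closed in $\Omega$.

**Theorem 3.1.** *Let $X$ be $\partial$-reliable, let $\Omega\subset X$ be open and convex, and let $f:\Omega\to\mathbb R\cup\{+\infty\}$ be l.s.c. with convex domain. We compare four properties:*

- **i)** *$f$ is pseudoconvex.*
- **ii)** *$\partial f$ is pseudomonotone.*
- **iii)** *$f$ is quasiconvex and its critical points are global minima.*
- **iv)** *(M) holds, and (Q) holds at every point of $\Omega$.*

*The implications* **ii)** ⇒ **iv)** ⇒ **iii)** *and* **i)** ⇒ **iii)** *always hold. If $\partial f\subset\partial^\dagger f$, then* **i)** ⇒ **ii)** *and* **iii)** ⇔ **iv)**. *If moreover $f$ is radially continuous, all four properties are equivalent.*

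The new implication is **iv)** ⇒ **iii)**, and three auxiliary results prepare it. For real $\lambda$, let $A_\lambda=\{x\in\Omega:f(x)<\lambda\}$ and let $F_\lambda$ be its closure in $\Omega$. Then $f\le\lambda$ on $F_\lambda$.

**Proposition 3.1.** *Let $\operatorname{dom}f$ be convex and let (M) hold. Suppose that each point of $\operatorname{dom}f$ either is the center of a ball on which $f$ is quasiconvex, or is a critical point at which $f$ is continuous. Then* **iii)** *holds.*

*Proof.* Each $x\in F_\lambda$ is the center of an open ball $V\subset\Omega$ such that
$$\sup_{[y,z]}f<\lambda\qquad\text{for all }y,z\in A_\lambda\cap V.\tag{2}$$
This is clear in the first case. In the second, $x$ is a local minimum lying in $F_\lambda$, so $f(x)<\lambda$ and continuity applies. By (2), $F_\lambda\cap V$ is convex. We now make two observations.

(a) *If a polygonal path in $F_\lambda$ joins $a$ to $b$, then $[a,b]\subset F_\lambda$.* Let $K$ be the convex hull of the vertices. The set $F_\lambda\cap K$ is finite dimensional, compact and locally convex. So is its connected component containing the path, which is therefore convex by Theorem 2.2.

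(b) *If $f(a)<\lambda$ and $f\le\lambda$ on $[a,b]$, then $[a,b]\subset F_\lambda$.* The set $Z=[a,b]\setminus F_\lambda$ is open in $[a,b]$. Its points are local minima with value $\lambda$, hence critical, so $Z$ is closed by (M). Since $a\notin Z$, it is empty.

Let $a,b\in\operatorname{dom}f$. The hypotheses make the restriction of $f$ to $[a,b]$ locally bounded above, so $\lambda=\sup_{[a,b]}f$ is finite. Suppose that $\lambda>\max\{f(a),f(b)\}$. By (b) and compactness, there is a subdivision $a=z_0,\dots,z_N=b$ of the segment such that $z_{i-1}$ and $z_i$ lie in a ball $V_i$ satisfying (2). For $0<i<N$, replace $z_i$ by a point of $A_\lambda\cap V_i\cap V_{i+1}$. The resulting polygonal path lies in $A_\mu$ for some $\mu<\lambda$. By (a), $f\le\mu$ on $[a,b]$, which is absurd. So $f$ is quasiconvex.

Finally, let $x$ be critical and suppose that $f(y)<f(x)=\lambda$. Applying (b) to $[y,x]$ gives $x\in F_\lambda$. This is impossible, since $x$ is a local minimum. □

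For $a,b\in A_\lambda$, we measure how far the segment leaves $A_\lambda$ by
$$G_\lambda(a,b)=\max_{z\in[a,b]}\operatorname{dist}(z,A_\lambda).$$

**Lemma 3.1.** *Let $a,b\in A_\lambda$, $R>0$ and $T=[a,b]+R\mathbb B\subset\Omega$. If $f$ is bounded below on $T$ and $\Delta(T)\le R$, there are $a',b'\in A_\lambda\cap T$ with*
$$\|a'-b'\|\le\tfrac{15}{16}\|a-b\|+R,\qquad G_\lambda(a,b)\le R+G_\lambda(a',b').$$

*Proof.* Write $z_t=a+t(b-a)$. We claim that $\operatorname{dist}(z_t,A_\lambda)<R$ either for all $t\in[0,\frac1{16}]$ or for all $t\in[\frac{15}{16},1]$.

Suppose not. Then $f\ge\lambda$ on $z_t+15tR\,\mathbb B$ for some $t\in(0,\frac1{16}]$. Lemma 2.2, with radius $15tR$, gives
$$u\in[a,z_{1/16}]+R\mathbb B,\qquad p\in\partial_1f(u),\qquad\langle p,b-a\rangle>\tfrac{15}4R.$$
Symmetrically, there are $v\in[z_{15/16},b]+R\mathbb B$ and $q\in\partial_1f(v)$ with $\langle q,a-b\rangle>\frac{15}4R$. Now $v-u=s(b-a)+e$ with $s\ge\frac78$ and $\|e\|\le2R$. So both $\langle p,v-u\rangle$ and $\langle q,u-v\rangle$ exceed $(\frac{105}{32}-2)R>R$. This contradicts $\Delta(T)\le R$.

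By symmetry we may assume the first alternative. Take $a'\in A_\lambda$ within $R$ of $z_{1/16}$, and $b'=b$. Every point of $[a,b]$ is then within $R$ of $A_\lambda$ or of $[a',b']$, and the two inequalities follow. □

The next proposition is the core of the proof. It uses Baire's theorem in the manner of the Looman–Menchoff theorem, and a subdivision modeled on Goursat's proof of Cauchy's theorem.

**Proposition 3.2.** *If $\operatorname{dom}f$ is convex and* **iv)** *holds, then $f$ is quasiconvex on a ball around each point of $\Omega$.*

*Proof.* Let $W$ be the set of points having no such ball, and suppose that $W\neq\emptyset$. It is closed in $\Omega$, hence a Baire space. By (Q) it is the union of the relatively closed sets
$$W_n=\{x\in W : B_{1/n}(x)\subset\Omega,\ \ \Delta(B_r(x))\le nr^2\text{ for }0<r\le1/n\}.$$
So there are $n$, $x_0\in W$ and $\delta>0$ with $W\cap B_\delta(x_0)\subset W_n$. We may assume that $\delta\le1/(1000n)$ and that $f$ is bounded below on $B_\delta(x_0)$. Put
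$$M=66n,\qquad V_1=B_{\delta/4}(x_0),\qquad V_2=B_{\delta/16}(x_0).$$
Fix any $\lambda\in\mathbb R$, and write $A=A_\lambda$ and $G=G_\lambda$.

*Step 1. For $a,b\in A\cap V_1$ we have $G(a,b)\le M\|a-b\|^2$.*

Starting from $(a_0,b_0)=(a,b)$, we construct pairs $(a_j,b_j)$ in $A$. With $L_j=\|a_j-b_j\|$, $R_j=4nL_j^2$ and $T_j=[a_j,b_j]+R_j\mathbb B$, they will satisfy
$$a_{j+1},b_{j+1}\in T_j,\qquad L_{j+1}\le\tfrac{31}{32}L_j,\qquad G(a_j,b_j)\le R_j+G(a_{j+1},b_{j+1}).$$
As long as the construction runs, $\sum R_j\le66nL_0^2\le L_0<\delta/2$. Hence $T_j\subset B_\delta(x_0)$. Moreover $R_j\le L_j/32$.

If $L_j=0$, then $G(a_j,b_j)=0$ and we stop. If $[a_j,b_j]$ misses $W$, it has an open convex neighborhood in $\Omega\setminus W$. By Proposition 3.1, $f$ is quasiconvex on that neighborhood, so again $G(a_j,b_j)=0$ and we stop.

Otherwise $[a_j,b_j]$ contains a point $x\in W_n$. Then $T_j\subset B_{2L_j}(x)$, so $\Delta(T_j)\le R_j$, and Lemma 3.1 supplies the next pair.

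If the construction never stops, then $G(a_j,b_j)\le L_j\to0$. In all cases $G(a,b)\le\sum R_j\le ML_0^2$.

*Step 2. For $x\in V_1$, let $\gamma(x,r)$ be the supremum of $0$ and of $G(a,b)$ over $a,b\in A\cap B_r(x)$. Then $\liminf_{r\downarrow0}\gamma(x,r)/r^2=0$.*

Fix an integer $k\ge1$ and $\varepsilon\in(0,1)$. By (Q) there are arbitrarily small $r$ with
$$\Delta(B_{2r}(x))\le\varepsilon r^2,\qquad B_{2r}(x)\subset V_1,\qquad kr<1.$$
Starting from $a,b\in A\cap B_r(x)$, apply Lemma 3.1 $k$ times with $R=\varepsilon r^2$. This is allowed because $kR<r$, so all the tubes stay in $B_{2r}(x)$. The last pair has length at most $2(\frac{15}{16})^kr+16R$. Step 1, applied to that pair, yields
$$\gamma(x,r)\le k\varepsilon r^2+M\Big(2\big(\tfrac{15}{16}\big)^kr+16\varepsilon r^2\Big)^2.$$
The lower limit is thus at most $k\varepsilon+4M(\frac{15}{16})^{2k}$. Let $\varepsilon\to0$, and then $k\to\infty$.

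*Step 3. Put $D(a,b)=\operatorname{dist}(\frac{a+b}2,A)$. Then $D(a,b)=0$ for all $a,b\in A\cap V_2$.*

We first describe one subdivision. Let $a,b\in A$ and $\eta\in(0,\frac14]$. Write $m=\frac{a+b}2$, $L=\|a-b\|$, $D=D(a,b)$ and $G=G(a,b)$, and assume that $D>0$.

Choose $c\in A$ with $\|c-m\|\le(1+\eta)D\le\frac54G$. The points $m_1=\frac{a+c}2$ and $m_2=\frac{c+b}2$ lie within $\frac58G$ of $[a,b]$, hence within distance $\frac{13}8G$ of $A$. Choose $c_1,c_2\in A$ with
$$\|c_i-m_i\|\le\operatorname{dist}(m_i,A)+\eta D\le2G.$$
Since $\frac{m_1+m_2}2=\frac{m+c}2$, the triangle inequality gives
$$D\le D(c_1,c_2)+\tfrac12(1+\eta)D+\tfrac12\big(D(a,c)+D(c,b)\big)+\eta D.$$
Equivalently,
$$(1-3\eta)D\le D(a,c)+D(c,b)+2D(c_1,c_2).$$
Hence one of the three pairs $(a,c)$, $(c,b)$, $(c_1,c_2)$, say $(a',b')$, satisfies
$$D(a',b')\ge\tfrac14(1-3\eta)D,\qquad\|a'-b'\|\le\tfrac12L+4G,\qquad a',b'\in[a,b]+4G\,\mathbb B.\tag{3}$$
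The last two properties hold for all three pairs.

Suppose now that $a_0,b_0\in A\cap V_2$ and $D(a_0,b_0)>0$. Iterate (3) with $\eta_j=4^{-j-1}$, obtaining pairs $(a_j,b_j)$ of length $L_j$. Note that $L_0<\delta/8\le1/(16M)$. By Step 1 and induction,
$$4G(a_j,b_j)\le4ML_j^2\le\tfrac14L_j,\qquad L_{j+1}\le\tfrac12L_j(1+8ML_j)\le\tfrac34L_j.$$
Indeed, the total displacement from $[a_0,b_0]$ is at most $\sum L_j/4\le L_0$, so all pairs stay in $B_{3\delta/16}(x_0)$, where Step 1 applies.

The products $\prod(1+8ML_j)$ and $\prod(1-3\eta_j)$ converge to positive limits. So there are constants $C_1,c_0>0$ with
$$L_j\le C_12^{-j},\qquad D(a_j,b_j)\ge c_04^{-j}.$$
As $\|a_{j+1}-a_j\|\le\frac54L_j$, both sequences converge to a point $x\in V_1$, and $a_j,b_j\in B_{C_22^{-j}}(x)$ for some $C_2>0$. Given a small $r$, choose $j$ with $C_22^{-j}\le r<2C_22^{-j}$. Then
$$\gamma(x,r)\ge c_04^{-j}\ge\frac{c_0}{4C_2^2}\,r^2,$$
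which contradicts Step 2.

*Conclusion.* The ball $V_2$ does not depend on $\lambda$. Let $a,b\in V_2\cap\operatorname{dom}f$. By Step 3, $\frac{a+b}2\in F_\lambda$ for every $\lambda>\max\{f(a),f(b)\}$, so
$$f\big(\tfrac{a+b}2\big)\le\max\{f(a),f(b)\}.$$
This bound extends to the dyadic points of $[a,b]$ by iteration, and to the whole segment by lower semicontinuity. Thus $f$ is quasiconvex on $V_2$, contrary to $x_0\in W$. □

*Proof of Theorem 3.1.* **iv)** ⇒ **iii)** follows from Propositions 3.2 and 3.1. The other implications use known arguments [1, 7, 10], which we give for completeness.

**ii)** ⇒ **iv)**. Clearly $\Delta(\Omega)=0$. Let $x$ be critical and suppose that $f(y)<f(x)$. Theorem 2.1 gives $u^*\in\partial f(u)$ with $\langle u^*,x-u\rangle>0$. Pseudomonotonicity then gives $\langle0,x-u\rangle>0$, which is absurd. So critical points are global minima, and (M) holds.

**i)** ⇒ **iii)**. Only quasiconvexity needs proof. Suppose that $z\in(a,b)$ and $\max\{f(a),f(b)\}<f(z)$. Then $f(z)$ is finite, because the domain is convex. Take a ball $V$ around $z$ on which $f>\max\{f(a),f(b)\}$. For $u\in V$ and $u^*\in\partial f(u)$, both $\langle u^*,a-u\rangle$ and $\langle u^*,b-u\rangle$ are negative, hence $\langle u^*,z-u\rangle<0$. By Theorem 2.1, $z$ minimizes $f$ on $V$. We may therefore take $u=z$ and $u^*=0$, a contradiction.

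Assume from now on that $\partial f\subset\partial^\dagger f$, and let $x^*\in\partial f(x)$.

**i)** ⇒ **ii)**. Suppose that $\langle x^*,y-x\rangle>0$ and $\langle y^*,x-y\rangle\ge0$ for some $y^*\in\partial f(y)$. Then $f(y)\le f(x)\le f(y')$ for all $y'$ near $y$. So $y$ is critical, hence a global minimum. This contradicts Lemma 2.1.

**iii)** ⇒ **iv)**. Condition (M) is clear. Suppose that $\langle x^*,y-x\rangle>0$ and $\langle y^*,x-y\rangle>0$ for some $y^*\in\partial f(y)$. Lemma 2.1 gives $w$ near $x$ with $f(w)<f(y)$ and $\langle y^*,w-y\rangle>0$. Applied at $y$, the same lemma gives $f(y)\le f(w)$, a contradiction. So $\Delta(\Omega)=0$.

**iii)** ⇒ **i)** for radially continuous $f$. Let $\langle x^*,y-x\rangle\ge0$. If $x^*=0$, then $x$ is a global minimum. Otherwise choose $d$ with $\langle x^*,d\rangle>0$. Lemma 2.1 gives $f(x)\le f(y+td)$ for small $t>0$, and we let $t\downarrow0$. □

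Since **iv)** is local, the theorem contains a local-to-global principle. Under the hypotheses of its last assertion, $f$ is pseudoconvex as soon as $\partial f$ is pseudomonotone near each point.

**Remark 3.1.** For continuous real-valued $f$, the lower limit in (Q) has to vanish only on the level sets $\{f=\lambda\}$ with $\lambda$ in a dense subset of $\mathbb R$. Indeed, the conclusion of Proposition 3.2 needs Step 3 only for these $\lambda$. Step 2 is then used only at the limit point $x$. This point is a limit of points of $A_\lambda$ and of midpoints outside $A_\lambda$, so $f(x)=\lambda$.

When the critical set is closed, (Q) need not be checked on it.

**Corollary 3.1.** *Let $f:\Omega\to\mathbb R$ be continuous, with $\partial f\subset\partial^\dagger f$ and with critical set closed in $\Omega$. Then $f$ is pseudoconvex if and only if its critical points are local minima and (Q) holds at every noncritical point.*

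*Proof.* Necessity is part of Theorem 3.1. Conversely, (M) holds, and Theorem 3.1 shows that $f$ is quasiconvex on every ball of $\Omega$ free of critical points. Proposition 3.1 gives **iii)**, and hence **i)**. □

## 4. Maxima on convex sets

Let $C\subset\Omega$ be convex and let $\bar x\in C\cap\operatorname{dom}f$. We write
$$C_{\bar x}=\{x\in C:f(x)=f(\bar x)\},\qquad N(C,x)=\{x^*:\langle x^*,y-x\rangle\le0\ \ \forall y\in C\}.$$
The next result assumes generalized convexity only infinitesimally, and only near $C_{\bar x}$.

**Theorem 4.1.** *Let $X$ be $\partial$-reliable. Let $f$ be l.s.c. and radially continuous, with convex domain and $\partial f\subset\partial^\dagger f$. Suppose that $\inf_Cf<f(\bar x)$, and that $C_{\bar x}$ has an open neighborhood $U\subset\Omega$ whose points are noncritical and satisfy (Q). Then $\bar x$ maximizes $f$ on $C$ if and only if*
$$\limsup_{u\to x}\ \sup_{p\in\partial_1f(u)}\langle p,y-x\rangle\le0\qquad\text{for all }x\in C_{\bar x},\ y\in C,\tag{4}$$
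*where $u=x$ is allowed and $\sup\emptyset=-\infty$. If $\partial f$ is nonempty on $C_{\bar x}$, then (4) is equivalent to the inclusion $\partial f(x)\subset N(C,x)$ for all $x\in C_{\bar x}$.*

*Proof.* Put $\lambda=f(\bar x)$. By Theorem 3.1, each $x\in C_{\bar x}$ is the center of a ball $V\subset U$ on which $f$ is quasiconvex.

Let $\bar x$ be a maximum, let $x\in C_{\bar x}$ and let $y\in C$. By homogeneity we may assume that $y\in V$. Since $f(y)\le\lambda$ and $y$ is not a local minimum, there are points $y'\in V$ arbitrarily close to $y$ with $f(y')<\lambda$. Fix one. For $u$ near $x$ we have $f(u)>f(y')$, so Lemma 2.1 gives $\langle p,y'-u\rangle\le0$ for $p\in\partial_1f(u)$. Hence
$$\langle p,y-x\rangle\le\|y-y'\|+\|u-x\|,$$
and (4) follows. Taking $u=x$ in (4) gives the inclusion.

Conversely, suppose that $f(z)<\lambda<f(w)$ with $z,w\in C$. Let $x$ be the first point of $[z,w]$ at which $f=\lambda$. Choose $y\in[z,x)\cap V$ and $\mu\in(f(y),\lambda)$. Intersect $\{f\le\mu\}$ with a closed ball centered at $y$ and contained in $V$. The resulting set is closed and convex, and radial continuity makes it absorbing at $y$. By Baire's theorem it contains a ball $y+\rho\mathbb B$ with $\rho>0$.

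For $u$ near $x$ we have $f(u)>\mu$. Lemma 2.1 then gives $\langle p,u-y\rangle\ge\rho$ for all $p\in\partial_1f(u)$, and so $\langle p,x-y\rangle\ge\rho/2$ if $u$ is close enough to $x$. By Theorem 2.1, applied to short segments of $[z,x]$ ending at $x$, the set $\partial_1f(u)$ is nonempty for some $u$ arbitrarily close to $x$. As $w-x$ is a positive multiple of $x-y$, condition (4) fails. Taking $u=x$ shows also that no element of $\partial f(x)$ belongs to $N(C,x)$. □

The inclusion test appears in [11] for convex functions, in [8] for locally Lipschitz pseudoconvex functions, and in [10, Theorem 4.1] for l.s.c., radially continuous pseudoconvex functions with nonempty subdifferential on $C$. The last result is the special case $U=\{f>\inf f\}$. Its functions have convex domain, because radial continuity lets us choose $f(z)$ finite in the proof of **i)** ⇒ **iii)**.

Condition (4) remains exact when subgradients are missing. For $f(t)=t^{1/3}$, $C=[-1,1]$ and $\bar x=0$, the inclusion holds vacuously, while (4) detects that $0$ is not a maximum.

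## 5. Applications and examples

We first check that Theorem 3.1 contains the classical second order criterion, and allows a nonsmooth convex term.

**Proposition 5.1.** *Let $X=\mathbb R^n$ and let $\partial$ be the Clarke subdifferential. Let $f=g+h$, where $g:\Omega\to\mathbb R$ is convex and $h$ is twice differentiable. Suppose that the critical points of $f$ are local minima, and that at each noncritical $x$*
$$x^*\in\partial f(x),\quad\langle x^*,d\rangle=0\quad\Longrightarrow\quad\langle\nabla^2h(x)d,d\rangle\ge0.$$
*Then $f$ is pseudoconvex.*

*Proof.* The operator $\partial f=\partial g+\nabla h$ is locally bounded and has a closed graph. By Corollary 3.1, it suffices to prove that $\Delta(B_r(x))=o(r^2)$ at each noncritical $x$. Near such a point, the subgradients are bounded away from $0$.

If the estimate fails, there are $c>0$, $r_j\downarrow0$, points $u_j,v_j\in B_{r_j}(x)$, and subgradients $u_j^*,v_j^*$ at these points, such that $d_j=(v_j-u_j)/r_j$ satisfies
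$$\langle u_j^*,d_j\rangle\ge cr_j,\qquad\langle v_j^*,d_j\rangle\le-cr_j.$$
We may assume that $d_j\to d$ and $u_j^*\to x^*\in\partial f(x)$. Monotonicity of $\partial g$ gives
$$2cr_j\le\langle u_j^*-v_j^*,d_j\rangle\le\langle\nabla h(u_j)-\nabla h(v_j),d_j\rangle=-r_j\langle\nabla^2h(x)d,d\rangle+o(r_j).$$
So $\langle\nabla^2h(x)d,d\rangle<0$. Moreover $0<\langle u_j^*,d_j\rangle=O(r_j)$, so $\langle x^*,d\rangle=0$. This contradicts the hypothesis. □

For $g=0$ this is the criterion of [6]. For another illustration, let $g$ be convex and nonincreasing in each variable on the open positive quadrant. The subgradients of $g(x)-x_1x_2$ have negative entries, so a direction $d$ orthogonal to one of them satisfies $-2d_1d_2\ge0$. This function is therefore pseudoconvex. The case $g=0$ is the objective of the quadratic example in [10].

We end by examining the hypotheses of Theorem 3.1, with the Fréchet subdifferential.

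**Example 5.1 (the order $r^2$ is sharp).** On the Euclidean plane let $f(x)=x_2-\varepsilon x_1^2$, with $\varepsilon>0$. Then $\|\nabla f\|\ge1$ and $\langle\nabla f(u)-\nabla f(v),v-u\rangle=2\varepsilon(v_1-u_1)^2$. Thus there is no critical point, and $\Delta(B_r(x))\le4\varepsilon r^2$ for all $x$ and $r$. Yet $f$ is not quasiconvex.

**Example 5.2 (normalization is needed).** Let $f(t)=t$ for $t\le0$ and $f(t)=-t^4$ for $t>0$. Then $\partial f(0)=\emptyset$ and there is no critical point. If $\partial_1f$ is replaced by $\partial f$ in the definition of $\Delta$, the result is at most $8r^4$ on $B_r(0)$, and it vanishes on small balls around other points. Yet $f$ is not quasiconvex.

**Example 5.3 (condition (M) and the domain).** The function $-\max\{|t|,1\}$ satisfies (Q) everywhere and its critical points are local minima, but it is not quasiconvex. The indicator function of $\{0,1\}\subset\mathbb R$ satisfies **i)** and **iv)**, but not **iii)**. So convexity of the domain cannot be omitted. It should also be assumed in the implication i) ⇒ ii) of [10, Theorem 3.1].

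**Example 5.4 (no condition on $\partial f$ characterizes pseudoconvexity without radial continuity).** On $\mathbb R^2$ put $q(x)=x_1^2-x_2$ and
$$g(x)=x_1+\operatorname{sgn}(q(x))\sqrt{|q(x)|}.$$
Let $f=g+1$ where $q>0$, and $f=g$ elsewhere. Then $f$ is l.s.c. The function $g$ is continuous and quasiconvex, because $\{g\le s\}$ is the epigraph of the convex function $x_1\mapsto x_1^2-(s-x_1)|s-x_1|$.

Off the parabola $\{q=0\}$, the functions $f$ and $g$ are smooth and have the same nonzero gradient. Let $x$ lie on the parabola and let $e_2=(0,1)$. For $w$ near $x$ and small $t>0$, the step from $w$ to $w+t(x+e_2-w)$ lowers $q$ by at least $t/2$. The slope of the signed square root tends to $+\infty$ at $0$, so $f^\dagger(x,e_2)=g^\dagger(x,e_2)=-\infty$. Both subdifferentials are therefore empty at $x$.

Hence $\partial f=\partial g$ everywhere, and the same is true for the Clarke–Rockafellar subdifferential. By Theorem 3.1, $g$ is pseudoconvex. But at $x=(-1,0)$ we have $\nabla f(x)=(0,-\frac12)$, so that $\langle\nabla f(x),0-x\rangle=0$ while $f(0)=0<1=f(x)$. Thus $f$ is not pseudoconvex.
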